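\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{defin}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rmk}{Remark}[section]
\newcommand{\Ker}{{\rm Ker}}
\newcommand{\sgn}{{\rm sgn}}
\newcommand{\supp}{{\rm supp}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bu}{\bar{u}}

\begin{document}

\title{WHICH PENALTIES LET ITERATIVE $\ell_1$ MINIMIZATION INHERIT TOTAL VARIATION RECOVERY?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The iterative $\ell_1$ (IL$_1$) algorithm of Yin and Xin recovers all vectors on a given support whenever basis pursuit does, for every concave increasing penalty $p$ with $0<p'(0+)<\infty$. We determine how far this guarantee extends to total variation (TV) with noiseless data. For anisotropic TV on two-dimensional grids with free boundary, it holds for all measurement matrices if and only if $1-p'/p'(0+)$ is subadditive. The same condition decides the version for all images with at most $s$ jumps. The smoothed logarithm, smoothed $\ell_q$ and transformed-$\ell_1$ pass this test, while capped-$\ell_1$ and SCAD fail. With the latter two, IL$_1$ can permanently lose an image that its first step recovered exactly, even when only one line of Fourier data is missing. For each penalty we find the sharp margin in the TV null space condition that prevents this. In three dimensions the support-wise guarantee is governed by the linear ordering polytope: convexity of $p'$ is sufficient, but subadditivity is not. For isotropic TV, the guarantee for a fixed partition into regions fails for every nonlinear penalty.
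\end{abstract}

\section{Introduction}
Compressed sensing reconstructs a structured signal from an under-determined linear system. For a piecewise constant image $\bu$, the standard method is total variation (TV) minimization \cite{CRT}:
\begin{equation}\label{TV}
\min_u\;\|Du\|_1\quad\mbox{s.t.}\quad Au=A\bu,
\end{equation}
where $D$ lists the differences between neighboring pixels. Replacing $\|Du\|_1$ by a concave metric $P(|Du|)=\sum_e p(|(Du)_e|)$ often reduces the amount of data needed. The non-convex problem is usually treated by a descent method started from the solution of (\ref{TV}), as in \cite{CWB,YX,MRV}. A basic requirement on such a method is that it should keep what (\ref{TV}) has already achieved.

For $D=I$ this is well understood. Yin and Xin \cite{YX} derived an iterative $\ell_1$ (IL$_1$) scheme from the difference of convex functions algorithm. They proved that if basis pursuit uniquely recovers all vectors on a given support, then so does IL$_1$, whatever the matrix and the concave penalty \cite[Theorem 4.1]{YX}. Comparisons between $\ell_1$ and global minimizers of concave metrics appear in \cite{GN,TW}. Yin and Xin also formulated IL$_1$ for general $D$ and used it to reconstruct the Shepp--Logan phantom from 7 radial lines. Their theorem does not cover this case.

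The obstacle is the null space property. Their proof carries over if $\|(Dh)_T\|_1<\|(Dh)_{T^c}\|_1$ for all nonzero $h\in\Ker(A)$, where $T$ is the set of jump positions. On a path this condition characterizes TV recovery \cite{CX}. In higher dimensions it is not necessary. The exact condition, due to Nam, Davies, Elad and Gribonval \cite{NDEG} (see also \cite{KKS}), involves only the sign patterns that gradients can have. These correspond to acyclic orientations of a graph; see, for instance, \cite{EDA}. We know of no earlier work that decides whether the exact condition is enough for IL$_1$ or for reweighted TV.

We show that the answer depends on the penalty and on the dimension. Put $r=1-p'/p'(0+)$. For noiseless data and grids with free boundary, the penalties for which the support-wise guarantee holds for every matrix are as follows.
\begin{itemize}
\item In one dimension, all penalties qualify.
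\item For anisotropic TV in two dimensions, exactly those with $r(a+b)\le r(a)+r(b)$ for all $a,b>0$ qualify. This condition is also necessary and sufficient when a fixed support is replaced by a bound on the number of jumps.
\item For anisotropic TV in three dimensions, exactly those with $\kappa_3(p)=1$ qualify, where $\kappa_3$ is defined through linear orderings in (\ref{kappa}). This class is strictly smaller, but it contains every $p$ with convex derivative.
\end{itemize}
For the remaining penalties we find the sharp margin that TV minimization must have. For capped-$\ell_1$ in two dimensions, the null space constant must be reduced from $1$ to $1/2$. The examples proving sharpness use the discrete Fourier transform with one line of frequencies removed. Finally, for isotropic TV in two dimensions, every nonlinear penalty fails on a partition into two regions.

Section 2 collects the null space condition and a min-max theorem for planar digraphs. Section 3 reduces the second step of IL$_1$ to an inequality about orderings and studies its constants. Section 4 proves the recovery theorem and its converses. Section 5 gives a $9\times9$ example and treats isotropic TV, and section 6 lists what remains open.

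\bigskip

{\bf Notations.} An image is a real function on the vertices of a finite connected graph. Each edge $e$ is oriented from $e^-$ to $e^+$, and $(Du)_e=u(e^+)-u(e^-)$. A \emph{jump} of $u$ is an edge in $\supp(Du)$. The $d$-dimensional grid is $\{1,\dots,N\}^d$ with nearest-neighbor edges oriented toward the larger coordinate, and it has no wrap-around edges unless we say so. For $d=2$, $x_1$ numbers the columns and $x_2$ the rows. Scalar functions act on vectors entry-wise, $\circ$ is the entry-wise product, and $\sgn(0)=0$.

A \emph{penalty} is a continuous, concave, nondecreasing function $p$ on $[0,\infty)$ with $0<p'(0+)<\infty$. We write
$$
w(t)=\frac{p'(t+)}{p'(0+)},\qquad r(t)=1-w(t),\qquad y(t)=\sgn(t)\,w(|t|).
$$
Thus $w$ is nonincreasing and right-continuous, with $0\le w\le 1$ and $w(0)=1$.

\section{Preliminaries}
Let $\Pi=\{V_1,\dots,V_J\}$ be a partition of the vertices into connected \emph{regions}. Let $T$ be the set of edges between different regions, and let $U_\Pi$ be the space of images that are constant on each region. Prescribing a support for $Du$ is the same as prescribing such a space: delete the permitted edges and take the connected components. The \emph{region graph} has vertices $1,\dots,J$, with $i$ and $j$ adjacent when some edge joins $V_i$ to $V_j$.

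\begin{defin}
If $\Ker(A)\cap U_\Pi=\{0\}$, the null space constant $\gamma(A,\Pi)$ is the smallest $\gamma\ge0$ such that
$$
\langle\sgn(Du),Dh\rangle\le\gamma\,\|(Dh)_{T^c}\|_1\quad\mbox{for all } u\in U_\Pi,\ h\in\Ker(A).
$$
Otherwise $\gamma(A,\Pi)=\infty$.
\end{defin}

The next statement is essentially the criterion of \cite{NDEG}. We include the short proof.

\begin{prop}\label{nsp}
(a) Let $S=\supp(D\bu)$. Then (\ref{TV}) uniquely recovers $\bu$ if and only if $\langle\sgn(D\bu),Dh\rangle<\|(Dh)_{S^c}\|_1$ for all $h\in\Ker(A)\setminus\{0\}$.

(b) It uniquely recovers every $\bu\in U_\Pi$ if and only if $\gamma(A,\Pi)<1$.
\end{prop}
\begin{proof}
The derivative of $\|Du\|_1$ at $\bu$ in the direction $-h$ is $\|(Dh)_{S^c}\|_1-\langle\sgn(D\bu),Dh\rangle$. The objective is convex and piecewise linear, so (a) follows. Since $S\subseteq T$ for $\bu\in U_\Pi$, the condition $\gamma<1$ is sufficient in (b).

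Conversely, recovery of all of $U_\Pi$ makes $A$ injective on $U_\Pi$. Hence $\|(Dh)_{T^c}\|_1$ is a norm on $\Ker(A)$. Call $u'\in U_\Pi$ generic if its $J$ values are distinct. For generic images $S=T$, and there are finitely many sign patterns. By (a) and compactness, one constant $\gamma<1$ works for all of them. For any other $u\in U_\Pi$ and small $\varepsilon>0$, the vector $\sgn(Du)$ is the average of the two generic patterns $\sgn(D(u\pm\varepsilon u'))$.
\end{proof}

We also need the planar dual form of the Lucchesi--Younger theorem \cite{LY}. Its polyhedral consequences are discussed in \cite{GJR,BFM}.

\begin{thm}[Lucchesi--Younger]\label{LY}
In a planar digraph, with parallel arcs allowed, the minimum number of arcs meeting every directed cycle equals the maximum number of arc-disjoint directed cycles.
\end{thm}

\section{Iterative $\ell_1$ framework for total variation}
The scheme we study is Algorithm 3 of \cite{YX} at noise level zero. Starting from $u^{(0)}=0$, it chooses
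\begin{equation}\label{IL}
u^{(k+1)}\in\arg\min_u\;\Phi_k(u)\quad\mbox{s.t.}\quad Au=A\bu,
\end{equation}
where
$$
\Phi_k(u)=\|Du\|_1-\langle\sgn(Du^{(k)})\circ r(|Du^{(k)}|),\,Du\rangle .
$$
Minimizers exist because $\Phi_k$ is nonnegative and piecewise linear. The first step is (\ref{TV}).

We say that IL$_1$ \emph{recovers} $\bu$ if $u^{(k)}=\bu$ for all $k\ge1$. It \emph{loses} $\bu$ if $u^{(1)}=\bu$ but
$$
P(|Du^{(k)}|)\le P(|Du^{(2)}|)<P(|D\bu|)\quad\mbox{for all }k\ge2.
$$
In that case no subsequence of the iterates converges to $\bu$. Both properties are required to hold for every choice of minimizers in (\ref{IL}).

\begin{prop}\label{step}
Suppose (\ref{TV}) uniquely recovers $\bu$. Let $S=\supp(D\bu)$ and
$$
\Psi(h)=\langle y(D\bu),Dh\rangle-\|(Dh)_{S^c}\|_1.
$$
If $\Psi(h)<0$ for all $h\in\Ker(A)\setminus\{0\}$, then IL$_1$ recovers $\bu$. If $\Psi(h)>0$ for some $h\in\Ker(A)$, then IL$_1$ loses $\bu$.
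\end{prop}
\begin{proof}
We have $u^{(1)}=\bu$, and the derivative of $\Phi_1$ at $\bu$ in the direction $-h$ is $-\Psi(h)$. In the first case $\bu$ is the unique minimizer of $\Phi_1$, and the same step repeats forever. In the second case $\Phi_1(u^{(2)})<\Phi_1(\bu)$. The function $p'(0+)|t|-p(|t|)$ is convex \cite[Proposition 3.1]{YX}, and $p'(0+)\,\sgn(t)\,r(|t|)$ is a subgradient of it. Therefore
$$
P(|Du|)-P(|Du^{(k)}|)\le p'(0+)\big(\Phi_k(u)-\Phi_k(u^{(k)})\big).
$$
So $P$ decreases strictly at the second step and never increases afterwards.
\end{proof}

\begin{rmk}
In the second case, the last inequality shows that $\bu$ is not even a local minimizer of $P(|Du|)$ on the feasible set. The proof also applies to reweighted TV \cite{CWB}, where $\Phi_k(u)=\langle w(|Du^{(k)}|),|Du|\rangle$. All results of section 4 therefore hold for that algorithm as well.
\end{rmk}

For a real array $c=(c_{ij})_{1\le i<j\le J}$ and $v\in\R^J$, set
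$$
Y(c,v)=\sum_{i<j}c_{ij}\,y(v_j-v_i),\qquad
M(c)=\max_{v'\in\R^J}\sum_{i<j}c_{ij}\,\sgn(v'_j-v'_i).
$$
The maximum is attained with distinct $v'_i$, by the averaging argument in Proposition \ref{nsp}. Thus $M$ is the support function of the linear ordering polytope in $\pm1$ coordinates. Define
\begin{equation}\label{kappa}
\begin{aligned}
\kappa_2(p)&=\sup_{a,b>0}\big(w(a)+w(b)-w(a+b)\big),\\
\kappa_3(p)&=\inf\{\kappa\ge0:\ Y(c,v)\le\kappa M(c)\mbox{ for all }J,c,v\}.
\end{aligned}
\end{equation}
Letting $a,b\to0$ shows that $\kappa_2\ge1$. Moreover $\kappa_2\le2$, and $\kappa_2=1$ exactly when $r$ is subadditive. The choice $c_{12}=c_{23}=1$, $c_{13}=-1$ has $M(c)=1$ and shows that $\kappa_2\le\kappa_3$.

\begin{prop}\label{planar}
If the pairs $\{i,j\}$ with $c_{ij}\ne0$ form a planar graph, then $Y(c,v)\le\kappa_2M(c)$ for all $v$.
\end{prop}
\begin{proof}
We first show that, for $n\ge3$,
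\begin{equation}\label{cycle}
t_1+\dots+t_n=0\quad\Longrightarrow\quad y(t_1)+\dots+y(t_n)\le\kappa_2(n-2).
\end{equation}
If two of the $t_i$ are nonpositive, the sum is at most $n-2$. Otherwise we may assume that $t_1,\dots,t_{n-1}>0$. With $s_j=t_1+\dots+t_j$, the sum equals
$$
\sum_{j=2}^{n-1}\big(w(s_{j-1})+w(t_j)-w(s_j)\big)\le\kappa_2(n-2).
$$

By continuity and homogeneity we may assume that $c$ has integer entries. Form a planar digraph with $c_{ij}$ arcs $i\to j$ when $c_{ij}>0$, and $|c_{ij}|$ arcs $j\to i$ when $c_{ij}<0$. Then $Y(c,v)$ is the sum of $y(v_{\rm head}-v_{\rm tail})$ over all arcs. Let $C$ be the number of arcs, and let $\tau$ be the common value in Theorem \ref{LY}.

Deleting $\tau$ suitable arcs leaves an acyclic digraph. Choosing $v'$ increasing along its arcs gives $M(c)\ge C-2\tau$. On the other hand, there are $\tau$ arc-disjoint directed cycles. Each has length at least $3$, since parallel arcs point the same way. Apply (\ref{cycle}) to each of them, and bound every other arc by $1\le\kappa_2$. This gives $Y(c,v)\le\kappa_2(C-2\tau)$.
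\end{proof}

The next proof combines P\'olya's representation of convex functions by tents \cite{Po} with a randomly shifted grid, as in random binning \cite{RR}.

\begin{prop}\label{convex}
If $w$ is convex, then $\kappa_3=1$. For every penalty, $\kappa_3\le3$.
\end{prop}
\begin{proof}
Let $\prec$ be a total order on $\R$. Let $\chi_\prec(t,t')$ be $1$ if $\prec$ and the usual order agree on the pair $\{t,t'\}$, and $0$ otherwise. The expression $\sgn(t'-t)\chi_\prec(t,t')$ is the average of the signs that the two orders give to the pair. Hence
\begin{equation}\label{agree}
\sum_{i<j}c_{ij}\,\sgn(v_j-v_i)\,\chi_\prec(v_i,v_j)\le M(c).
\end{equation}
The usual order itself gives $\chi_\prec\equiv1$.

Fix $\theta>0$ and cut $\R$ into the cells $[\theta(j+\xi),\theta(j+1+\xi))$, $j\in\mathbb Z$. Let $\prec_1$ list the cells from right to left and keep the usual order inside each cell. Then $\chi_{\prec_1}$ indicates that two points share a cell. For $\xi$ uniform on $[0,1]$, its mean is $(1-|t'-t|/\theta)_+$. A convex $w$ can be written as
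$$
w(t)=w(\infty)+\int(1-t/\theta)_+\,d\mu(\theta),
$$
where $\mu\ge0$ has mass $1-w(\infty)$. Averaging (\ref{agree}) gives $Y(c,v)\le M(c)$.

A general $w$ equals $w(\infty)+\int\mathbf 1_{\{t<\theta\}}\,d\mu(\theta)$ with $\mu=-dw$. It is therefore enough to write $\mathbf 1_{\{|t'-t|<\theta\}}$, for $t\neq t'$, as a sum of three functions $\chi_\prec$. Take $\xi=0$. Write $t=\theta(j+f)<t'=\theta(j'+f')$ with $j,j'\in\mathbb Z$ and $f,f'\in[0,1)$. Then $t'-t<\theta$ if and only if either $j'=j$, or $j'=j+1$ and $f'<f$.

The first event is indicated by $\chi_{\prec_1}$. Next, group the cells into pairs $(j,j+1)$ with $j$ even, and list these pairs from right to left. Inside a pair, list the points by decreasing $f$, breaking ties by decreasing $t$. This order agrees with the usual one on $\{t,t'\}$ exactly when $j$ is even, $j'=j+1$ and $f'<f$. The same construction with $j$ odd gives the third order.
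\end{proof}

It is classical that triangle inequalities do not describe the linear ordering polytope \cite{Fi}. The next example shows that they remain insufficient for the monotone, translation-invariant arrays that come from penalties.

\begin{prop}\label{gap}
There is a penalty with $\kappa_2=1<\kappa_3$.
\end{prop}
\begin{proof}
Let $\rho$ take the values
$$
0,\,1,\,1,\,2,\,2,\,2,\,3,\,3,\,3,\,3,\,4\quad\mbox{at}\quad t=0,1,\dots,10.
$$
Interpolate linearly, and set $\rho=4$ beyond $10$. Put $r=\rho/5$ and $p(t)=\int_0^t(1-r)$.

For positive integers $a,b$, the equality $\rho(a)+\rho(b)=2$ forces $a+b\le4$, and $\rho(a)+\rho(b)=3$ forces $a+b\le7$. So $\rho$ is subadditive on the nonnegative integers. The function $\rho(a)+\rho(b)-\rho(a+b)$ is affine on each triangle cut out by the lines on which $a$, $b$ or $a+b$ is an integer. These triangles have integer vertices, so $\rho$ is subadditive on $[0,\infty)$ and $\kappa_2=1$.

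Suppose $\kappa_3=1$. By the separation theorem, $(y(j-i))_{0\le i<j\le10}$ is an average of sign arrays of total orders. So there is a random order on $\{0,\dots,10\}$ in which the indicator $I_{ij}$ that $i<j$ are inverted has mean $\rho(j-i)/10$. For $i<j<k$, transitivity gives
$$
\nu_{ijk}:=I_{ij}+I_{jk}-I_{ik}\in\{0,1\}.
$$
Its mean vanishes, so $\nu_{ijk}=0$ almost surely, when the two gaps $j-i$ and $k-j$ are, in either order,
$$
(1,2),\quad(2,2),\quad(2,4),\quad(1,5),\quad(5,5),\quad(1,9).
$$
Put $W_{ij}=\sum_{l=i}^{j-1}I_{l,l+1}-I_{ij}$. Then $W_{i,i+1}=0$ and $\nu_{ijk}=W_{ik}-W_{ij}-W_{jk}$.

The first pair of gaps gives $W_{i,i+2}=W_{i,i+3}=W_{i+1,i+3}$. Hence every $W_{ij}$ with $j-i\in\{2,3\}$ equals the single variable $Z=\nu_{012}$, whose mean is $1/10$. The other five pairs give, in turn,
$$
W_{i,i+4}=2Z,\quad W_{i,i+6}=3Z,\quad W_{i,i+5}=3Z,\quad W_{0,10}=6Z,\quad W_{0,9}=6Z.
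$$
Therefore $\nu_{039}=6Z-Z-3Z=2Z$. This equals $2$ with probability $1/10$, a contradiction.
\end{proof}

Table \ref{table} lists the constants for the penalties mentioned in \cite{YX} and for the minimax concave penalty (MCP). The first four rows follow from Proposition \ref{convex}. For SCAD, $r(a+b)-r(a)-r(b)$ is largest at $a=b=\lambda$.

\begin{table}[htbp]
\caption{Constants of common penalties}\label{table}
\centering
\begin{tabular}{llll}
\toprule
penalty & $w(t)$ & $\kappa_2$ & $\kappa_3$\\
\midrule
smoothed log & $\varepsilon/(t+\varepsilon)$ & $1$ & $1$\\
smoothed $\ell_q$ & $(\varepsilon/(t+\varepsilon))^{1-q}$ & $1$ & $1$\\
transformed-$\ell_1$ & $(\theta/(t+\theta))^2$ & $1$ & $1$\\
MCP & $(1-t/\theta)_+$ & $1$ & $1$\\
SCAD, $\beta>2$ & $\min\{1,\frac{(\beta\lambda-t)_+}{(\beta-1)\lambda}\}$ & $\frac{\beta}{\beta-1}$ & in $[\frac{\beta}{\beta-1},3]$\\
capped-$\ell_1$ & $\mathbf 1_{\{t<\theta\}}$ & $2$ & in $[2,3]$\\
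\bottomrule
\end{tabular}
\end{table}

\section{Recovery results}
We begin with the positive statement, which holds on every graph.

\begin{thm}[Support-wise recovery]\label{positive}
Let $\gamma=\gamma(A,\Pi)$. IL$_1$ recovers every $\bu\in U_\Pi$ in each of the following cases:
\begin{itemize}
\item[(i)] the region graph is a tree and $\gamma<1$;
\item[(ii)] the region graph is planar and $\gamma<1/\kappa_2$;
\item[(iii)] $\gamma<1/\kappa_3$.
\end{itemize}
\end{thm}
\begin{proof}
In each case $\gamma<1$, so (\ref{TV}) uniquely recovers $\bu$. Let $v_i$ be the value of $\bu$ on $V_i$, and let $h\in\Ker(A)\setminus\{0\}$. For $i<j$, let $c_{ij}$ be the sum of $h(x')-h(x)$ over all edges joining some $x\in V_i$ to some $x'\in V_j$. Since $y$ and $\sgn$ are odd,
$$
\langle y(D\bu),Dh\rangle=Y(c,v),\qquad
M(c)=\max_{u\in U_\Pi}\langle\sgn(Du),Dh\rangle\le\gamma\|(Dh)_{T^c}\|_1.
$$
We have $Y(c,v)\le\kappa M(c)$ with $\kappa=1,\kappa_2,\kappa_3$ in the three cases. For a tree this holds because $M(c)=\sum|c_{ij}|$. For a planar graph it is Proposition \ref{planar}, and in case (iii) it is the definition of $\kappa_3$. Hence
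$$
\langle y(D\bu),Dh\rangle\le\kappa\gamma\|(Dh)_{T^c}\|_1<\|(Dh)_{T^c}\|_1\le\|(Dh)_{S^c}\|_1,
$$
and Proposition \ref{step} applies.
\end{proof}

On the two-dimensional grid every region graph is a minor of a planar graph, so (ii) applies to all partitions. It also applies on the periodic grid when one region contains all border pixels.

We now show that both constants are optimal. Let $F_N$ be the discrete Fourier transform on the $d$-dimensional grid, with the frequencies $(\omega,0,\dots,0)$, $\omega\not\equiv0\pmod N$, omitted.

\begin{thm}[Sharpness with one Fourier line missing]\label{fourier}
Let $d\in\{2,3\}$, suppose $\kappa_d(p)>1$, and let $1/\kappa_d<\gamma_0<1$. There are $N$, a partition $\Pi$ of the $d$-dimensional grid and $\bu\in U_\Pi$ such that $\gamma(F_N,\Pi)\le\gamma_0$, but IL$_1$ with $A=F_N$ loses $\bu$. For $d=2$, three regions suffice.
\end{thm}
\begin{proof}
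The kernel of $F_N$ consists of the images $h(x)=f(x_1)$ with $\sum_l f(l)=0$. Let $E_l$ be the set of edges between the layers $x_1=l$ and $x_1=l+1$, and let $z_l=|E_l\setminus T|$. For $h$ in the kernel, $Dh$ takes an arbitrary constant value on each $E_l$ and vanishes on all other edges. If all $z_l$ are positive, it follows that
\begin{equation}\label{layers}
\gamma(F_N,\Pi)=\max_l\;\max_{u\in U_\Pi}\;\frac1{z_l}\sum_{e\in E_l}\sgn(Du)_e.
\end{equation}
Put $l_0=\lfloor N/2\rfloor$. Suppose that $\gamma<1$ and that $\bu$ has distinct values on the regions. Apply Proposition \ref{step} to the kernel element with $Dh=\mathbf 1_{E_{l_0}}$. It shows that IL$_1$ loses $\bu$ as soon as
\begin{equation}\label{lose}
\sum_{e\in E_{l_0}}y((D\bu)_e)>z_{l_0}.
\end{equation}

{\bf Case 1: $d=2$.} Choose $a,b>0$ with $K:=w(a)+w(b)-w(a+b)>1/\gamma_0$. Then choose integers $n\ge2$ and $N$ with
$$
\frac1K<\frac{n}{N-3n}\le\gamma_0.
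$$
In particular $N\ge4n+1$. Define triangles to the right and to the left of $E_{l_0}$ by
\begin{align*}
\Delta_j^+&=\{(l_0+i',\,j+i-1):1\le i'\le i\le n+1\},\\
\Delta_j^-&=\{(l_0+1-i',\,j+i-1):1\le i'\le i\le n+1\}.
\end{align*}
Let $V_2=\Delta_2^+\cup\Delta_{n+2}^-$ and $V_3=\Delta_{n+3}^+\cup\Delta_{2n+3}^-$, and let $V_1$ be the rest. The case $n=2$ is displayed in section 5.1.

The two triangles in $V_2$ meet along an edge in row $n+2$, and those in $V_3$ meet in row $2n+3$. The region $V_1$ contains the first row and the first and last columns. Each of its pixels is joined horizontally to one of these columns within $V_1$. So all three regions are connected.

Read from left to right, $E_{l_0}$ contains $n$ edges from $V_1$ to $V_2$, $n$ from $V_2$ to $V_3$, and $n$ from $V_3$ to $V_1$. Its other $z_{l_0}=N-3n$ edges lie inside regions. The values of an image cannot increase all the way around this cycle, so the term $l=l_0$ in (\ref{layers}) equals $n/(N-3n)$. Every other $E_l$ contains at most two edges of $T$, and its term is at most $2/(N-2)$. Thus $\gamma=n/(N-3n)\le\gamma_0$.

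Let $\bu$ equal $0$, $a$, $a+b$ on $V_1$, $V_2$, $V_3$. The left side of (\ref{lose}) is $nK$, which exceeds $N-3n$.

{\bf Case 2: $d=3$.} Choose $J,c,v$ with $Y(c,v)>M(c)/\gamma_0$. Merging indices with equal $v_i$ preserves $Y$ and does not increase $M$, so we may assume that the $v_i$ are distinct. Pick $c_0$ with $M(c)/\gamma_0<c_0<Y(c,v)$. Rescale $c$ and $c_0$ so that $c_0+\sum|c_{ij}|=1$. The constants in $O(\cdot)$ below do not depend on $N$.

Divide the range of $x_2$ into one interval of length $c_0N+O(1)$ and, for each $c_{ij}\ne0$, one interval of length $|c_{ij}|N+O(1)$. Each interval defines a slab, which $E_{l_0}$ cuts into a left block and a right block. Give both blocks of the first slab the label $1$. In the slab of $c_{ij}$, label the left and right blocks $(i,j)$ if $c_{ij}>0$, and $(j,i)$ if $c_{ij}<0$. Finally, for each $i\le J$, overwrite with the label $i$ the connected wire
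$$
\{x:\ x_3=2i,\mbox{ and either }x_1\in\{1,N\}\mbox{ or }x_2=1\}.
$$
Let $V_i$ be the set of voxels labeled $i$.

For large $N$, each block stays connected when the wires are removed. Indeed, only its planes $x_3=2,4,\dots,2J$ are affected. Each of them keeps some voxels, and these are adjacent to the intact planes on both sides. Every block labeled $i$ also touches wire $i$. Hence each $V_i$ is connected.

The wires contain $O(N)$ voxels. For $l\ne l_0$ we therefore have $|E_l\cap T|=O(N)$, while $z_{l_0}=c_0N^2+O(N)$. If $u\in U_\Pi$ has values $v'$, then, uniformly in $v'$,
$$
\sum_{e\in E_{l_0}}\sgn(Du)_e=N^2\sum_{i<j}c_{ij}\,\sgn(v'_j-v'_i)+O(N).
$$
By (\ref{layers}), $\gamma=M(c)/c_0+O(1/N)$, which is below $\gamma_0$ for large $N$. Let $\bu$ have the values $v$. The left side of (\ref{lose}) is $N^2Y(c,v)+O(N)$, which exceeds $z_{l_0}$ for large $N$.
\end{proof}

One might hope that the stronger hypothesis of recovering \emph{all} images with at most $s$ jumps would repair the guarantee. It does not, however slightly subadditivity fails.

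\begin{thm}[Failure under uniform TV recovery]\label{uniform}
Suppose $r$ is not subadditive. There are a two-dimensional grid, a matrix $A$ and an integer $s$ such that (\ref{TV}) uniquely recovers every image with at most $s$ jumps, but IL$_1$ loses an image with $s$ jumps.
\end{thm}
\begin{proof}
Choose $a,b>0$ with $\delta:=w(a)+w(b)-w(a+b)-1>0$, and note that $\delta\le1$. Fix integers $m\ge8/\delta$ and $L\ge8m^2/\delta$, and fix $\varepsilon>0$ with $m\,r(\varepsilon)\le\delta/4$. For a large integer $n$, put
$$
B=(2-\delta/2)n,\qquad s=mn+2m+2.
$$
In the middle of the grid take a rectangle of $n$ columns and $m+L+1$ rows, and number its rows $0,\dots,m+L$. Take the grid large enough that more than $s$ rows or columns lie on each side of the rectangle. Fix an interior pixel $x_*$ at distance at least $3$ from the rectangle.

{\bf The kernel.} On row $i$ of the rectangle, let $h=i$ if $i\le m$, and $h=m(1-(i-m)/L)$ if $i\ge m$. Let $h(x_*)=B/4$, and let $h=0$ elsewhere. Choose $A$ with $\Ker(A)=\R h$. The nonzero entries of $Dh$ lie on four sets of edges:
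\begin{itemize}
\item $mn$ \emph{steep} vertical edges, with value $1$;
\item $Ln$ \emph{gentle} vertical edges, with value $-m/L$;
\item the four edges at $x_*$, of total absolute value $B$;
\item the edges crossing the two sides of the rectangle, of total absolute value $C_0=m(m+L)$.
\end{itemize}
Thus $\|Dh\|_1=2mn+B+C_0$.

{\bf TV recovers all images with at most $s$ jumps.} Let $u$ be such an image and let $S=\supp(Du)$. Let $\Lambda$ be the sum of $|(Dh)_e|$ over the edges with $(Du)_e(Dh)_e>0$. Then
$$
\langle\sgn(Du),Dh\rangle-\|(Dh)_{S^c}\|_1=2\Lambda-\|Dh\|_1.
$$
By Proposition \ref{nsp}(a) and the symmetry $u\mapsto-u$, it suffices to show that this is negative for every such $u$.

Since $u$ has at most $s$ jumps, it is constant on some row above the rectangle, on some row below it, and on some column. So it has the same value on those two rows. Along any column, its increments between the two rows therefore sum to zero. A column in which $u$ increases on $j\ge1$ steep edges thus contains at least $j+1$ vertical jumps. As $j\le m$, the steep edges contribute at most $ms/(m+1)$ to $\Lambda$. The gentle edges contribute at most $ms/L$. Consequently
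\begin{align*}
2\Lambda-\|Dh\|_1&\le\frac{2ms}{m+1}+\frac{2ms}{L}+B+C_0-2mn\\
&=n\Big(\frac2{m+1}+\frac{2m^2}{L}-\frac\delta2\Big)+O(1),
\end{align*}
where $O(1)$ depends only on $m$ and $L$. The bracket is negative, so the claim holds for large $n$.

{\bf IL$_1$ loses one of them.} Let $\bu$ be constant on each of the rows $1,\dots,m-1$ of the rectangle. Starting from the value $0$ on row $0$, let its successive increments be $a,b,\varepsilon,\dots,\varepsilon$. Let $\bu(x_*)=\varepsilon$, and let $\bu=0$ elsewhere. This image has $mn+2(m-1)+4=s$ jumps.

On the last steep edge of each column, $\bu$ drops by at least $a+b$. The gentle edges carry no jump, and the side edges contribute at least $-C_0$ to $\Psi(h)$. Therefore
\begin{align*}
\Psi(h)&\ge n\big(w(a)+w(b)+(m-3)w(\varepsilon)-w(a+b)\big)+Bw(\varepsilon)-mn-C_0\\
&\ge n\big(\delta/2-m\,r(\varepsilon)\big)-C_0\;\ge\;n\delta/4-C_0.
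\end{align*}
This is positive for large $n$, and Proposition \ref{step} completes the proof.
\end{proof}

\begin{thm}[Characterization]\label{main}
For a penalty $p$, consider the following statements about all $d$-dimensional grids and all matrices $A$.
\begin{itemize}
\item[$(G_d)$] For every $\Pi$, if (\ref{TV}) uniquely recovers all images in $U_\Pi$, then IL$_1$ recovers them all.
\item[$(G'_d)$] For every $s$, if (\ref{TV}) uniquely recovers all images with at most $s$ jumps, then IL$_1$ recovers them all.
\end{itemize}
Then $(G_1)$ always holds. Each of $(G_2)$ and $(G'_2)$ is equivalent to subadditivity of $r$. Finally, $(G_3)$ is equivalent to $\kappa_3(p)=1$. This condition is implied by convexity of $w$ and is strictly stronger than subadditivity of $r$.
\end{thm}
\begin{proof}
The claims about $(G_d)$ follow from Proposition \ref{nsp}(b), Theorems \ref{positive} and \ref{fourier}, and Propositions \ref{convex} and \ref{gap}. An image with at most $s$ jumps lies in a space $U_\Pi$ with $|T|\le s$, so $(G_2)$ implies $(G'_2)$. By Theorem \ref{uniform}, $(G'_2)$ implies subadditivity.
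\end{proof}

\section{Examples}
\subsection{A small MRI problem}
Take capped-$\ell_1$ with $\theta=3/2$. Case 1 of Theorem \ref{fourier}, with $a=b=1$, $n=2$ and $N=9$, gives
$$
\bu=\left(\begin{array}{cccc|ccccc}
0&0&0&0&0&0&0&0&0\\
0&0&0&0&1&0&0&0&0\\
0&0&0&0&1&1&0&0&0\\
0&0&0&1&1&1&1&0&0\\
0&0&1&1&2&0&0&0&0\\
0&1&1&1&2&2&0&0&0\\
0&0&0&2&2&2&2&0&0\\
0&0&2&2&0&0&0&0&0\\
0&2&2&2&0&0&0&0&0
\end{array}\right).
$$
We measure $73$ of its $81$ Fourier coefficients. Here $\gamma=2/3$, so TV minimization recovers $\bu$ and every other image on the same three regions.

Across the vertical bar, three differences equal $0$, four equal $1$, and two equal $-2$. The second step of IL$_1$ decouples over the sets $E_l$. Adding $t$ to the differences at the bar costs
$$
3|t|+4|1+t|+4(t-2)_+,
$$
whose unique minimizer is $t=-1$. On every other $E_l$, at least seven differences vanish, and the unique minimizer is $t=0$. Thus $u^{(2)}-\bu$ equals $5/9$ to the left of the bar and $-4/9$ to its right. The linear term in (\ref{IL}) does not change after this step. The algorithm therefore stops at an image in which every pixel is wrong.

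\begin{rmk}[Periodic boundary]
The two-dimensional part of Theorem \ref{fourier} also holds on the periodic grid, with five regions. Replace $n$ and $N$ by a large common multiple of each. Place the picture and its mirror image side by side, separated by background columns. The right side of (\ref{layers}) still bounds $\gamma$ from above. For $h$, take the indicator of the strip between the two copies of $E_{l_0}$, minus its mean.
\end{rmk}

\subsection{Isotropic total variation}
Let $\nabla u(x)\in\R^2$ be the vector of forward differences at $x$, with differences across the border set to zero. Isotropic TV is $\sum_x|\nabla u(x)|$, where $|\cdot|$ is the Euclidean norm. The isotropic version of (\ref{IL}) uses $\sgn(z)=z/|z|$ and $y(z)=w(|z|)\,\sgn(z)$ for $z\ne0$. The sufficiency in Proposition \ref{nsp}(a) and all of Proposition \ref{step} keep their proofs, with $S$ the set of pixels where $\nabla\bu\ne0$.

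\begin{thm}[No nonlinear penalty qualifies]
Suppose $w$ is not constant. There are a two-dimensional grid, a partition $\Pi$ into two regions and a matrix $A$ such that isotropic TV minimization uniquely recovers all images in $U_\Pi$, but isotropic IL$_1$ loses one of them.
\end{thm}
\begin{proof}
There is $t>0$ with $w(t)>w(\sqrt2\,t)$. Otherwise $w(t)=w(2^{-j/2}t)\to1$ for every $t$.

Let $N$ be a large multiple of $4$. Let $\chi$ be the indicator of the last row together with the pixels $(x_1,N-1)$ for which $x_1>N/2$ is even. Its two level sets are connected and form $\Pi$. In the left half of the grid, $|\nabla\chi|=1$ at $N/2$ pixels. In the right half, $|\nabla\chi|=1$ at $N/2-1$ pixels and $|\nabla\chi|=\sqrt2$ at $N/4$ pixels. Elsewhere $\nabla\chi=0$.

Let $h=(1+1/\sqrt2)\chi$ on the left half and $h=-\chi$ on the right half. Add $\sqrt N$ to $h$ at one pixel in the center, and choose $A$ with $\Ker(A)=\R h$. With $S=\supp(\nabla\chi)$, the counts above give
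\begin{align*}
\sum_{x\notin S}|\nabla h(x)|&=(2+\sqrt2)\sqrt N+O(1),\\
\langle\sgn(\nabla\chi),\nabla h\rangle&=O(1),\\
\langle y(t\nabla\chi),\nabla h\rangle&=\big(w(t)-w(\sqrt2\,t)\big)\frac{N}{2\sqrt2}+O(1).
\end{align*}
For large $N$, the first two lines show that isotropic TV minimization uniquely recovers every image in $U_\Pi$. The first and third lines show that IL$_1$ loses $\bu=t\chi$.
\end{proof}

\section{Conclusions}
For sparse vectors, the support-wise guarantee of IL$_1$ needs only concavity of the penalty. For anisotropic TV with noiseless data, it needs exactly subadditivity of $1-p'/p'(0+)$ in two dimensions, and a strictly stronger ordering condition in three. Penalties with convex derivative, including both of those used in the MRI experiment of \cite{YX}, keep the guarantee on every graph. Capped-$\ell_1$ and SCAD do not.

Our counterexamples are worst-case constructions, and they do not show that failure is common for natural images or for sampling on a few radial lines. We have not determined $\sup_p\kappa_3(p)$, which lies between $2$ and $3$, or whether $(G'_3)$ is equivalent to $(G_3)$.

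\end{document}
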